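\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\col}{\operatorname{col}}

\begin{document}
\title{\LARGE On a Short Proof of the Coverage Guarantee for Min-Max Robust Data-Driven Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The min-max robust data-driven predictive control (DDPC) of Wang, Liu, and Shang places an uncertainty set around the subspace predictor. Their main theorem gives an explicit size at which this set covers every output consistent with the measurements, assuming a linear system, persistent excitation, bounded additive noise, and a rank condition. Its proof imports Wedin's spectral-norm perturbation theorem for pseudoinverses. In this paper, we give a short proof that imports no perturbation theorem. Measuring the noise in the Frobenius norm reduces the matrix estimate to the difference of two scalar reciprocals, and one identity for the prediction error finishes the argument. The hypotheses are unchanged, and the coefficient $(1+\sqrt5)/2$ in the required size drops to $1$. The feedback guarantee follows by superposition, under the original non-singularity condition and with a corrected threshold. An example shows that a correction is needed.
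\end{abstract}

\begin{IEEEkeywords}
Data-driven control, robust control, pseudoinverse.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{ata-driven} predictive control (DDPC) forecasts the output of a linear time-invariant (LTI) system from a recorded trajectory \cite{coulson}. For exact and sufficiently rich data, the fundamental lemma makes this forecast exact \cite{willems,markovsky}. For noisy data, different solutions of the same data equations give different forecasts. Subspace predictive control (SPC) keeps the solution of least norm \cite{favoreel}, and projection-based regularization penalizes departures from it \cite{dorfler}. Wang, Liu, and Shang \cite{wang} instead guard against all departures up to a prescribed size. Their main result \cite[Theorem 1]{wang} specifies a size for which the resulting predictions include every output consistent with bounded noise.

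The difficulty is to compare the pseudoinverses of the exact and noisy data matrices, whose ranks may differ. In \cite{wang}, this step is delegated to the spectral-norm bound of Wedin \cite{wedin}, as presented by Stewart \cite{stewart}. That bound is proved by splitting the difference of the pseudoinverses into three projected terms, estimating each, and solving an extremal problem whose value is the golden ratio. The closest related result is due to Kaviani, Markovsky, and Ossareh \cite{kaviani}. They already measure the noise in the Frobenius norm, and obtain a different bound on the SPC error, with coefficient $\sqrt2$. The estimate in \cite[Lemma 2]{berberich} and the directional bound in \cite[Proposition 1]{nguyen} start from a solution of the data equations, whose existence is not assumed in \cite{wang}.

In this paper, we show that the spectral-norm theorem can be dispensed with. The noise bounds used in \cite{wang} hold, with the same constants, for the Frobenius norm. In this norm, pseudoinverses can be compared entry by entry in eigenbases, where the comparison is just $1/a-1/b=(b-a)/(ab)$. No three-term splitting, projector estimate, or extremal problem remains, and the threshold improves.

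The tools are classical. The resulting matrix inequality is due to Meng and Zheng \cite{meng}; see \cite{xu} for a derivation by partitioned singular value decompositions. We prove it in full by the standard eigenvector argument for Kittaneh's Lipschitz inequality \cite{kittaneh}, \cite[Sec.~VII.5]{bhatia}, together with the Jordan--Wielandt dilation. General functions of singular values are treated in \cite{andersson}. Our contribution is to obtain the whole theorem of \cite{wang} by this elementary route.

Section II fixes the setting, and Section III contains the proof. Section IV deduces the feedback guarantee, and Section V explains by example why its threshold differs from that in \cite{wang}. Section VI concludes.

\textit{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm, so $\|X\|\le\|X\|_F$. The Moore--Penrose inverse of $X$ is $X^\dagger$, and its $i$-th largest singular value is $\sigma_i(X)$. For scalars, $a^\dagger=1/a$ if $a\ne0$, and $0^\dagger=0$. Vertical stacking is denoted by $\col(\cdot)$. A bar on a signal or data matrix marks it as noise-free.

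\section{Preliminaries}

\subsection{Prediction from Exact Data}

The setting is that of \cite{wang}. Let
\begin{equation}\label{eq:sys}
\bar x(t+1)=A\bar x(t)+B\bar u(t),\quad \bar y(t)=C\bar x(t)+D\bar u(t)
\end{equation}
be a minimal system with $n_x$ states, $n_u$ inputs, and $n_y$ outputs. Fix a past horizon $L_p$ no smaller than the lag, a future horizon $L_f\ge1$, and $L=L_p+L_f$. A trajectory of length $L$ is written as $\col(\bar\phi,\bar y_f)$ with $\bar\phi=\col(\bar u_p,\bar u_f,\bar y_p)$, where $p$ and $f$ label the past and future parts.

An offline trajectory of length $N$ is recorded. Its input is persistently exciting of order $L+n_x$, meaning that its Hankel matrix of that depth has full row rank. The $T=N-L+1$ windows of length $L$ form the columns of $\col(\bar\Phi,\bar Y_f)$.

The fundamental lemma \cite{willems} states that these columns span exactly the trajectories of length $L$. Since $L_p$ is at least the lag, this space has dimension $n_uL+n_x$, and each of its elements is determined by $\bar\phi$ \cite{markovsky}. Hence $\bar\Phi$ has rank $n_uL+n_x$, so that
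\begin{equation}\label{eq:delta}
\delta\triangleq1/\sigma_{n_uL+n_x}(\bar\Phi)=\|\bar\Phi^\dagger\|,
\end{equation}
and every trajectory satisfies
\begin{equation}\label{eq:exact}
\bar y_f=\bar Y_f\bar\Phi^\dagger\bar\phi.
\end{equation}

\subsection{SPC and Its Uncertainty Set}

\begin{ass}\label{ass:noise}
Offline and online measurements have the form $u=\bar u+\xi_u$ and $y=\bar y+\xi_y$, with $\|\xi_u(t)\|\le\bar\xi_u$ and $\|\xi_y(t)\|\le\bar\xi_y$ at every time $t$.
\end{ass}

The measured data matrices are $\Phi=\bar\Phi+\Xi_\Phi$ and $Y_f=\bar Y_f+\Xi_Y$. We fix the past measurements $u_p,y_p$, suppress them as arguments, and put $\phi(u_f)=\col(u_p,u_f,y_p)$.

\begin{defi}[Consistent outputs \cite{wang}]\label{def:open}
The set $\mathcal Y_o(u_f)$ consists of all $y_f$ such that
\[
\phi(u_f)=\bar\phi+\xi_\phi,\qquad y_f=\bar y_f+\xi_{y_f}
\]
for some trajectory $\col(\bar\phi,\bar y_f)$ of \eqref{eq:sys} and some stacks $\xi_\phi,\xi_{y_f}$ of noise samples obeying Assumption \ref{ass:noise}.
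\end{defi}

The SPC prediction is $Y_f\Phi^\dagger\phi(u_f)$. With $\Phi^\perp=I-\Phi^\dagger\Phi$ and a size parameter $\Lambda$, the controller of \cite{wang} minimizes the worst cost over
\[
\hat{\mathcal Y}_o(u_f)=\left\{Y_f\Phi^\dagger\phi(u_f)+Y_f\Phi^\perp w~\middle|~\|\Phi^\perp w\|^2\le\Lambda\right\}.
\]

\section{A Short Proof of the Coverage Guarantee}

We first pass from reciprocals to pseudoinverses, and then apply the result to the SPC error.

\subsection{From Reciprocals to Pseudoinverses}

\begin{proposition}[Meng and Zheng \cite{meng}]\label{prop:lip}
If $X$ and $Z$ are real matrices of the same size with $\|X^\dagger\|,\|Z^\dagger\|\le\beta$, then
\[
\|X^\dagger-Z^\dagger\|_F\le\beta^2\|X-Z\|_F.
\]
\end{proposition}
\begin{IEEEproof}
For scalars $a\ne b$, the ratio $|a^\dagger-b^\dagger|/|a-b|$ is $|a^\dagger b^\dagger|$ if $ab\neq0$, and $|a^\dagger|^2$ or $|b^\dagger|^2$ otherwise. This proves the scalar case.

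For symmetric matrices, take orthonormal eigenbases $Xp_i=a_ip_i$ and $Zq_j=b_jq_j$. Since $|a_i^\dagger|,|b_j^\dagger|\le\beta$,
\begin{align*}
|p_i^\top(X^\dagger-Z^\dagger)q_j|&=|a_i^\dagger-b_j^\dagger|\,|p_i^\top q_j|\\
&\le\beta^2|a_i-b_j|\,|p_i^\top q_j|\\
&=\beta^2|p_i^\top(X-Z)q_j|.
\end{align*}
Squaring and summing over $i,j$ gives the claim.

In general, apply the symmetric case to the dilations of $X$ and $Z$, using
\[
\begin{bmatrix}0&X\\X^\top&0\end{bmatrix}^\dagger
=\begin{bmatrix}0&(X^\dagger)^\top\\X^\dagger&0\end{bmatrix}.
\]
Dilation preserves spectral norms and multiplies both Frobenius norms by $\sqrt2$.
\end{IEEEproof}

\subsection{Min-Max Robust DDPC with a Smaller Threshold}

As in \cite{wang}, let $\beta=\max\{\delta,\|\Phi^\dagger\|\}$ and
\[
\xi_1=\bar\xi_u\sqrt{n_uL}+\bar\xi_y\sqrt{n_yL_p},\qquad \xi_2=\bar\xi_y\sqrt{n_yL_f}.
\]

\begin{theorem}\label{thm:open}
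In the setting of Section II, including Assumption \ref{ass:noise}, let $Y_f\Phi^\perp$ have full row rank. Then $\mathcal Y_o(u_f)\subseteq\hat{\mathcal Y}_o(u_f)$ whenever $\Lambda$ is at least
\[
\Lambda_o(u_f)=\|\Phi^\perp(Y_f\Phi^\perp)^\dagger\|^2\left(\Lambda_1\|\phi(u_f)\|+\Lambda_2\right)^2,
\]
where
\begin{equation}\label{eq:constants}
\begin{aligned}
\Lambda_1&=\sqrt T\left(\beta^2\xi_1\|Y_f\|+\delta\xi_2\right),\\
\Lambda_2&=\delta\bigl(\|Y_f\|+\xi_2\sqrt T\bigr)\xi_1+\xi_2.
\end{aligned}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $y_f\in\mathcal Y_o(u_f)$, and write $\phi=\phi(u_f)$ and $e=y_f-Y_f\Phi^\dagger\phi$. By counting entries, $\xi_\phi$ and each column of $\Xi_\Phi$ have norm at most $\xi_1$, while $\xi_{y_f}$ and each column of $\Xi_Y$ have norm at most $\xi_2$. Thus $\|\Xi_\Phi\|_F\le\xi_1\sqrt T$ and $\|\Xi_Y\|_F\le\xi_2\sqrt T$.

By \eqref{eq:exact}, $y_f=(Y_f-\Xi_Y)\bar\Phi^\dagger(\phi-\xi_\phi)+\xi_{y_f}$, that is,
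\[
e=Y_f\bigl[(\bar\Phi^\dagger-\Phi^\dagger)\phi-\bar\Phi^\dagger\xi_\phi\bigr]-\Xi_Y\bar\Phi^\dagger(\phi-\xi_\phi)+\xi_{y_f}.
\]
Proposition \ref{prop:lip} and \eqref{eq:delta} now give
\begin{equation}\label{eq:error}
\begin{aligned}
\|e\|&\le\|Y_f\|\bigl(\beta^2\xi_1\sqrt T\|\phi\|+\delta\xi_1\bigr)\\
&\quad+\xi_2\sqrt T\,\delta\left(\|\phi\|+\xi_1\right)+\xi_2\\
&=\Lambda_1\|\phi\|+\Lambda_2.
\end{aligned}
\end{equation}
Set $w=(Y_f\Phi^\perp)^\dagger e$. The rank condition gives $Y_f\Phi^\perp w=e$, and \eqref{eq:error} gives $\|\Phi^\perp w\|^2\le\Lambda_o(u_f)\le\Lambda$. Hence $y_f\in\hat{\mathcal Y}_o(u_f)$.
\end{IEEEproof}

\begin{remark}
Theorem 1 of \cite{wang} is the same statement with $\frac{1+\sqrt5}{2}\beta^2$ in place of $\beta^2$ in \eqref{eq:constants}. Every $\Lambda$ admitted there is admitted here, so that theorem follows in full. In particular, the noise need not be small, $\Phi$ may have any rank, and $\Phi g=\phi$ need not be solvable. The noise counts and the choice of $w$ are those of \cite{wang}, and the identity for $e$ collects its successive estimates into one.
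\end{remark}

\section{Extension to Feedback Robust DDPC}

The feedback scheme of \cite{wang} has a nominal input $v_f$ and a strictly lower block triangular gain $K$. It applies
\begin{equation}\label{eq:policy}
u_f=v_f+K(y_f-\hat y_{f,v}),\qquad \hat y_{f,v}=Y_f\Phi^\dagger\phi(v_f).
\end{equation}

\begin{defi}[Consistent outputs under feedback \cite{wang}]
The set $\mathcal Y_c(v_f,K)$ consists of all $y_f$ such that $y_f\in\mathcal Y_o(u_f)$ for the input $u_f$ in \eqref{eq:policy}.
\end{defi}

Let $M_f$ and $\bar M_f$ be the blocks of $Y_f\Phi^\dagger$ and $\bar Y_f\bar\Phi^\dagger$ that multiply the future input. The prediction set $\hat{\mathcal Y}_c(v_f,K)$ consists of the vectors
\[
\hat y_{f,v}+(I+M_fK)Y_f\Phi^\perp w,\qquad \|\Phi^\perp w\|^2\le\Lambda.
\]

\begin{theorem}\label{thm:closed}
Under the hypotheses of Theorem \ref{thm:open}, let $S=(I-\bar M_fK)(I+M_fK)$ be non-singular. Then $\mathcal Y_c(v_f,K)\subseteq\hat{\mathcal Y}_c(v_f,K)$ whenever
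\begin{equation}\label{eq:closed}
\Lambda\ge\|S^{-1}\|^2\Lambda_o(v_f).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Take $y_f\in\mathcal Y_c(v_f,K)$ and put $e=y_f-\hat y_{f,v}$. By \eqref{eq:exact}, the trajectory with zero past and future input $Ke$ has future output $\bar M_fKe$. Subtract it from the trajectory in Definition \ref{def:open}, keeping the noise fixed. This shows that $y_f-\bar M_fKe\in\mathcal Y_o(v_f)$, so \eqref{eq:error} yields
\[
\|(I-\bar M_fK)e\|\le\Lambda_1\|\phi(v_f)\|+\Lambda_2.
\]
Therefore $w=(Y_f\Phi^\perp)^\dagger S^{-1}(I-\bar M_fK)e$ satisfies both $\|\Phi^\perp w\|^2\le\Lambda$ and $(I+M_fK)Y_f\Phi^\perp w=e$.
\end{IEEEproof}

\begin{remark}
After restoring an evidently omitted $\dagger$, the threshold printed in \cite[Theorem 2]{wang} has $\|S\|^{-2}$ where \eqref{eq:closed} has $\|S^{-1}\|^2$. The latter factor is also the one that the argument in \cite{wang} produces. We prove only this corrected form, because the printed form fails in the following example.
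\end{remark}

\section{A Case Study of the Feedback Threshold}

Take $A=0$ and $B=C=D=1$, so that $\bar y(t)=\bar u(t)+\bar u(t-1)$. Let $L_p=1$, $L_f=2$, $N=9$, $\bar\xi_u=0$, and $\bar\xi_y=1$. The offline input, applied from rest, is a unit impulse at $t=4$, which is persistently exciting of order $4$. Let the measured output be a unit impulse at $t=7$, as Assumption \ref{ass:noise} permits.

The rows of $\Phi$ are then the coordinate vectors of $\mathbb R^7$ with indices $4,3,2,7$, and those of $Y_f$ have indices $6,5$. Hence $Y_f\Phi^\dagger=0$, $M_f=0$, and $Y_f\Phi^\perp=Y_f$ has full row rank. For every $K$, the set $\hat{\mathcal Y}_c(v_f,K)$ is the disk $\|y_f\|^2\le\Lambda$.

Choose $u_p=y_p=0$, $v_f=0$, and
\[
K=\begin{bmatrix}0&0\\k&0\end{bmatrix},\qquad\text{noting that}\quad
\bar M_f=\begin{bmatrix}1&0\\1&1\end{bmatrix}.
\]
The vector $y_f=\col(0,1)$ is an admissible measurement of the zero trajectory and satisfies $Ky_f=0$. It therefore lies in $\mathcal Y_c(0,K)$, and coverage requires $\Lambda\ge1$. However, $S=I-K$ is non-singular with $\|S\|\ge|k|$. The printed threshold is a constant independent of $k$ times $\|S\|^{-2}$, so it falls below $1$ for large $k$.

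\section{Conclusion}

Under its original hypotheses, the coverage theorem of Wang, Liu, and Shang follows from a scalar inequality for reciprocals, summed in eigenbases, and one identity for the SPC error. This proof also removes the golden ratio from the threshold, and superposition extends it to the corrected feedback guarantee. The threshold still involves $\delta$, which depends on the noise-free data, and we make no claim that it is tight.

\end{document}
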